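# Can the Stability Region of a Heterogeneous SQ(d) System Be Read from Its Queue Lengths?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When servers have different speeds, the SQ($d$) scheme with uniform sampling can become unstable well below total capacity. We ask whether the arrival rate at which this happens can be predicted from the queue lengths observed at a stable load.

We show that the speed distributions sharing a given mean field equilibrium are in bijection with the solutions of an explicit Stieltjes moment problem. The equilibrium determines the speed distribution, and hence the stability threshold, if the reciprocal speed $\nu$ satisfies $\mathbb Ee^{\epsilon\sqrt\nu}<\infty$ for some $\epsilon>0$. The square root cannot be replaced by a smaller power. With arbitrarily slow servers, two systems can have the same arrival rate, total capacity and equilibrium while their thresholds differ by an arbitrarily large factor.

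We then find the minimax error for estimating the threshold from $n$ anonymous random probes of a stationary system with at least $n^3$ servers. Here job sizes are exponential, speeds lie in a known compact interval, and a stability margin is known. Up to an explicit critical width of the interval, the error is $(\ln n)^{-a+o(1)}$ with $a$ explicit. Beyond that width it is of exact order $(\ln\ln n)^{-2}$.

## I. Introduction

The operator of a server farm needs to know how much more traffic the farm can accept. With identical servers the answer is visible in the queues: if a fraction $S_1$ of the servers is busy, traffic can grow by the factor $1/S_1$. With unequal servers the answer also depends on the routing scheme.

The SQ($d$) scheme sends each job to the shortest of $d$ randomly sampled queues. For identical servers it is stable up to full capacity, and its queue length tails decay doubly exponentially [2], [3]. Mukhopadhyay and Mazumdar [1] studied SQ(2) for processor sharing servers with finitely many speeds. They characterized the mean field equilibrium and computed the limiting stability region $\Lambda_\infty$. A group of slow servers can make this region strictly smaller than the maximal region $\Lambda$.

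Later work treats heavy traffic with unequal speeds [6], refined mean field approximations with individual speeds and a buffer of size two [7], and diffusion limits for JSQ with individual speeds [8]. All of this work derives the queue lengths from the speeds. The SQ($d$) dispatcher has the opposite problem, since it sees queue lengths and is never told the speeds. The closest work we know in that direction is by Lambadaris *et al.* [9], who estimate the rates of a system of identical servers.

In this paper we ask whether $\Lambda_\infty$ can be recovered from the queue lengths. To our knowledge this question has not been studied. We answer it for every $d\ge2$, in two settings.

First, suppose that the mean field queue length distribution is known exactly. We describe all speed distributions that produce it (Proposition 2). There is only one if very slow servers are sufficiently rare, and we locate the critical tail exponent (Proposition 3). Without such a condition, the threshold is not determined even up to a constant factor (Proposition 4).

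Second, suppose that speeds lie in a known compact interval and a stability margin is known, but only $n$ random queue lengths from a much larger finite system are observed. The best possible accuracy then has two regimes (Proposition 5). The change occurs exactly where the loss of stability region found in [1] becomes possible.

The starting point is the birth and death description of a single server in [1]. It makes the equilibrium a power series mixture. Such mixtures have been studied through moments and polynomials when the mixed family is known [10]–[12]. Here the family itself depends on the unknown speeds. We also use the coupling of Luczak and McDiarmid [15], the classical criteria of Hardy and Krein for moment problems [16], and the method of polynomial approximation and moment matching for nonsmooth functionals [13], [14].

Section II describes the model. Section III contains the results, Section IV evaluates them in examples, and Section V concludes. The longer proofs are in the Appendix.

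## II. System Model

### A. The SQ(d) scheme

There are $N\ge d$ processor sharing servers with capacities $C_1,\dots,C_N$, where $d\ge2$ is fixed. Jobs arrive as a Poisson process of rate $N\lambda$ and have independent exponential sizes of mean $1/\mu$. Each job samples $d$ distinct servers uniformly and joins the one with fewest jobs. Ties are broken uniformly.

We measure time in units of $1/\lambda$. Server $i$ then has *speed* $c_i=\mu C_i/\lambda$. As in [1], put $\nu_i=1/c_i$. A *profile* is a probability distribution $H$ for $\nu$ on $(0,\infty)$. The profile $H_N$ of a finite system is the empirical distribution of the $\nu_i$. Throughout, $c$ stands for $1/\nu$.

### B. The stability threshold

Let $F^{-1}$ be the quantile function of $c$ under $H$. The capacity of the slowest fraction $u$ of the servers is
$$G(u)=\int_0^uF^{-1}(v)\,dv=\min\Big\{\int\phi\, c\,dH:\ 0\le\phi\le1,\ \int\phi\,dH=u\Big\}.$$
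We call $H$ *stable* if $G(u)>u^d$ for all $0<u\le1$. Its *headroom* is
$$\kappa(H)=\inf_{0<u\le1}\frac{G(u)}{u^d}.\tag{1}$$
The stability threshold for the arrival rate is $\lambda\kappa(H)$. With finitely many speeds the infimum is attained at a vertex of $G$. For $d=2$, the formula of [1, Proposition 1] therefore reads $\Lambda_\infty=[0,\lambda\kappa(H))$, while $\Lambda=[0,\lambda G(1))$.

A finite system is positive recurrent if
$$\sum_{i\in\mathcal B}c_i>N\binom{|\mathcal B|}{d}\Big/\binom Nd$$
for every nonempty set $\mathcal B$ of servers [4], [5]. The right side is at most $N(|\mathcal B|/N)^d$, so this holds whenever $H_N$ is stable.

### C. The mean field equilibrium

A *tail sequence* is a sequence $1=S_0>S_1>\cdots$ tending to zero. Given one, define
$$p_k=S_k-S_{k+1},\qquad b_k=\sum_{i=0}^{d-1}S_k^iS_{k+1}^{d-1-i},\qquad a_k=\prod_{l<k}b_l,\qquad A(\nu)=\sum_{k\ge0}a_k\nu^k.$$
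Then $b_kp_k=S_k^d-S_{k+1}^d$ and $S_k^{d-1}\le b_k\le dS_k^{d-1}$. In particular, $A$ is entire.

If the other queues are independent with law $p$, a server holding $k$ jobs receives arrivals at rate $b_k$. Its stationary law and tail probabilities are then
$$\pi_k(\nu)=\frac{a_k\nu^k}{A(\nu)},\qquad P_k(\nu)=\sum_{l\ge k}\pi_l(\nu).$$
This family has monotone likelihood ratios, so $P_k$ is nondecreasing in $\nu$. We call $S$ an *equilibrium* of $H$ if
$$p_k=\int\pi_k\,dH\qquad\text{for all }k\ge0.\tag{2}$$
For $d=2$ and finitely many speeds, these are the equations of [1, Proposition 6]. Summing the relations $c\,\pi_{l+1}=b_l\pi_l$ over $l\ge k$ gives
$$\int c\,P_{k+1}\,dH=S_k^d,\qquad\text{and hence}\qquad \kappa(H)\,S_{k+1}^d\le S_k^d.\tag{3}$$

## III. Analysis

### A. Finite systems and their limit

We first relate (2) to finite systems with arbitrary speeds. Let $\hat S_k$ be the fraction of servers with at least $k$ jobs in the stationary system. The next lemma does not require $S$ to solve (2) exactly, so it can compare two different systems with the same $S$.

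**Lemma 1.** *Consider a positive recurrent system with profile $H_N$. Let $S$ be any tail sequence, and put $\eta=\sup_k|\int P_k\,dH_N-S_k|$. For all $k\ge1$ and $\beta>0$,*
$$\mathbb E|\hat S_k-S_k|\le H_N(\nu>\beta)+C(d)\,(2+2d\beta)^k\,(\eta+N^{-1/2}),$$
*where $C(d)$ depends only on $d$.*

**Proposition 1.** *A profile $H$ has an equilibrium if and only if it is stable. The equilibrium $S$ is then unique. For every sequence of positive recurrent systems with $N\to\infty$ and $H_N\to H$ weakly, $\mathbb E|\hat S_k-S_k|\to0$ for each $k$.*

*Proof.* Both statements are proved in Appendix A. ∎

### B. Recovery from the exact equilibrium

We call two different profiles *twins* if they have the same equilibrium. Equation (2) is nonlinear in $S$, but it is linear in $H$ once $S$ has been observed.

**Proposition 2.** *Let $S$ be a tail sequence, and put $m_k=p_k/a_k$. The profiles with equilibrium $S$ are exactly the measures $H(d\nu)=A(\nu)\,\sigma(d\nu)$, where $\sigma$ is a positive measure on $(0,\infty)$ satisfying*
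$$\int\nu^k\,d\sigma=m_k\qquad\text{for all }k\ge0.\tag{4}$$

*Proof.* With $\sigma=H/A$, equations (2) and (4) coincide. For any solution of (4), the measure $A\sigma$ has mass $\sum_ka_km_k=\sum_kp_k=1$, so it is a profile. ∎

**Remark 1.** Proposition 2 characterizes the equilibria that SQ($d$) can produce: $(m_k)$ must be a moment sequence on $(0,\infty)$. For instance, the Cauchy–Schwarz inequality gives $b_0p_0p_2\ge b_1p_1^2$, with equality exactly when the servers are identical.

**Proposition 3.** *Let $H$ be stable, with equilibrium $S$.*

*i) If $H$ is supported on $M$ points, then $S_1,\dots,S_{2M+1}$ determine $H$ among all stable profiles.*

*ii) If $\int e^{\epsilon\sqrt\nu}\,dH<\infty$ for some $\epsilon>0$, then $H$ has no twin.*

*iii) Suppose that $\int\nu\,dH<\infty$ and that $H(d\nu)\ge f(\nu)\,d\nu$ on some half-line $[x_0,\infty)$. Suppose also that $f$ is continuous, $0<f\le1$, and*
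$$\int_{x_0}^\infty\nu^{-3/2}\ln\frac1{f(\nu)}\,d\nu<\infty.$$
*Then $H$ has a twin $H'$ with $1<\kappa(H')<\kappa(H)$.*

*Proof.* i) The given values determine $m_0,\dots,m_{2M}$. Let $\sigma'$ come from another profile with these values, and let $\nu_1,\dots,\nu_M$ be the atoms of $H$. Then $\int\prod_j(\nu-\nu_j)^2\,d\sigma'=0$, so $\sigma'$ is carried by the same points. A Vandermonde system gives $\sigma'=\sigma$, so all the moments agree. Since $a_k$ depends only on $S_0,\dots,S_k$, the recursion $S_{k+1}=S_k-a_km_k$ shows that the equilibria agree. Hence the functions $A$ agree, and so do the profiles.

ii) Hardy's criterion states that a finite measure on $[0,\infty)$ which integrates $e^{\epsilon\sqrt\nu}$ is the only measure on $[0,\infty)$ with its moments [16]. It applies to $\sigma$, because $A\ge1$ gives $\sigma\le H$.

iii) The proof is in Appendix B. ∎

**Remark 2.** Consider a stable profile whose density has order $\exp(-a\nu^\theta)$ for large $\nu$, with $a,\theta>0$. Its equilibrium determines its stability threshold if and only if $\theta\ge1/2$. Part iii) also covers every stable profile with lognormal speeds.

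The next result shows how large the ambiguity can be. Its proof uses the solutions of the lognormal moment problem that go back to Stieltjes, Chihara and Askey; see [17].

**Proposition 4.** *Let $0<q<1$ and $\tau=\ln(1/q)$. There are profiles $H^{(1)}$ and $H^{(2)}$ with the same finite mean speed and the same equilibrium $S_k=q^k$, such that*
$$\kappa(H^{(1)})=q^{-d/2},\qquad \frac{\kappa(H^{(2)})}{\kappa(H^{(1)})}\ge\frac{(1-q^d)\,\tau^{d-1}}{d\,(1-q)^d}.\tag{5}$$
*Equality holds in (5) when $d=2$. The right side exceeds $1$ for every $q$ and tends to infinity as $q\to0$.*

*Proof.* Put $s=(d-1)\tau$ and $\delta=1/(d-1)$. For $S_k=q^k$ we have $b_k=b_0e^{-sk}$ with $b_0=(1-q^d)/(1-q)$. Hence
$$m_k=(1-q)\,v^ke^{sk^2/2},\qquad v=qe^{-s/2}/b_0.$$
Let $g(z)=e^{-z^2/(2s)}$, so that $e^{tz}g(z)=e^{st^2/2}g(z-ts)$.

Take any $s$-periodic positive measure $\omega$ on $\mathbb R$ with $\int g\,d\omega=1$. Let $\sigma$ be the image of $(1-q)g\,\omega$ under $\nu=ve^z$. By periodicity, $\int\nu^kd\sigma=(1-q)v^ke^{sk^2/2}$ for every integer $k$. Thus $H=A\sigma$ has equilibrium $S$. By (3) with $k=0$, its mean speed is $1+\int\nu^{-1}d\sigma$, which does not depend on $\omega$.

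In the coordinate $z$, with $\gamma=(1-q)e^{\delta\tau/2}$,
$$H(dz)=(1-q)\sum_{k\ge0}q^kg(z-ks)\,\omega(dz)=\gamma e^{-\delta z}\sum_{k\ge0}g(z-\tau-ks)\,\omega(dz).$$
Let $\vartheta(z)=\sum_{k\in\mathbb Z}g(z-ks)$, which is even and $s$-periodic. Define
$$H^*(dz)=\gamma e^{-\delta z}\vartheta(z-\tau)\,\omega(dz).$$
Then $H\le H^*$, and $dH/dH^*\to1$ as $z\to\infty$.

For both choices of $\omega$ below, the ratio
$$\kappa^*=\int_{z\ge z_0}c\,dH^*\Big/H^*(z\ge z_0)^d$$
does not depend on $z_0$. This implies $\kappa(H)=\kappa^*$, as follows. For a given value of $\int\phi\,dH^*$, the integral $\int\phi c\,dH^*$ is minimized by a convex combination of indicators of such half-lines. Convexity of $u^d$ gives $\int\phi c\,dH^*\ge\kappa^*(\int\phi\,dH^*)^d$. Since $H\le H^*$, we get $\kappa(H)\ge\kappa^*$. Letting $z_0\to\infty$ gives the reverse inequality.

To compute $\kappa^*$, note that $1+\delta=d\delta$ and $v^{-1}\gamma^{1-d}=q^{-d/2}(1-q^d)/(1-q)^d$.

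For $H^{(1)}$, let $\omega$ put mass $1/\vartheta(\tau/2)$ at each point of $\tau/2+s\mathbb Z$. Then $H^*$ has mass $\gamma e^{-\delta z}$ at each such point $z$. Summing two geometric series gives
$$\kappa^*=v^{-1}\gamma^{1-d}\frac{(1-q)^d}{1-q^d}=q^{-d/2}.$$

For $H^{(2)}$, let
$$\omega(dz)=\frac{dz}{Z\,\vartheta(z-\tau)},\qquad Z=\int_0^s\frac{\vartheta(z)}{\vartheta(z-\tau)}\,dz.$$
Then $H^*$ has density $(\gamma/Z)e^{-\delta z}$, and $\kappa^*=v^{-1}\gamma^{1-d}(\delta Z)^{d-1}/d$. The logarithm of the integrand in $Z$ has mean zero, so Jensen's inequality gives $\delta Z\ge\delta s=\tau$. For $d=2$ we have $\tau=s$, and the integrand equals $1$. This proves (5).

Finally, Hölder's inequality gives $(\int_0^\tau e^{-x}dx)^d<\tau^{d-1}\int_0^\tau e^{-dx}dx$, so the right side of (5) exceeds $1$. It is asymptotic to $\tau^{d-1}/d$ as $q\to0$. ∎

**Remark 3.** Propositions 2–4 concern only equation (2). For $d=2$ and finitely many speeds, [1] derives this equation for general job sizes under an asymptotic independence assumption. Our statements about finite systems require exponential job sizes.

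### C. Recovery from finitely many probes

For speeds in a compact interval, Proposition 3 shows that the equilibrium determines the headroom. We now ask how many observations are needed to estimate it.

Fix $0<c_-\le\kappa_0<c_+$ with $\kappa_0>1$. Let $\mathcal H$ be the set of profiles with speeds in $[c_-,c_+]$ and $\kappa(H)\ge\kappa_0$. Requiring $\kappa_0\ge c_-$ loses nothing, since such speeds always give $c_-\le\kappa(H)\le c_+$.

A *probe* selects a server uniformly and independently, and reports its queue length but not its identity. We make $n$ probes of the stationary system at arbitrary deterministic times. The minimax error is
$$\mathcal R_n=\inf_{\hat\kappa}\ \sup\ \mathbb E\,|\hat\kappa-\kappa(H_N)|.$$
The infimum is over functions of the probes, and the supremum is over $N$-server systems with $H_N\in\mathcal H$. Define
$$c^*=\sum_{i=0}^{d-1}c_-^{\,i/(d-1)}\,\kappa_0^{\,1-i/(d-1)},\qquad \rho=\frac{\sqrt{c_+}+\sqrt{c_-}}{\sqrt{c_+}-\sqrt{c_-}}.$$
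For $d=2$ this gives $c^*=c_-+\kappa_0$. For $\kappa_0=c_-$ it gives $c^*=dc_-$.

**Lemma 2.** *If $c_+\le c^*$, then $\kappa(H)=G(1)$ for every $H\in\mathcal H$.*

*If $c_+>c^*$, then $\kappa(H)<G(1)$ for some $H\in\mathcal H$. There is also an $H\in\mathcal H$ with $\kappa(H)>\kappa_0$ such that $G(u)=\kappa(H)u^d$ on an interval $[u_1,u_2]$, where $0<u_1<u_2<1$.*

*Proof.* Let $c_+\le c^*$ and $\kappa=\kappa(H)$. Since $G(u)\ge c_-u$, the infimum in (1) is attained at some $u$, and $\kappa u^{d-1}\ge c_-$. Therefore
$$\sum_{i<d}\kappa u^i=\sum_{i<d}(\kappa u^{d-1})^{i/(d-1)}\kappa^{1-i/(d-1)}\ge c^*\ge c_+.$$
It follows that $G(1)\le\kappa u^d+c_+(1-u)\le\kappa$. The reverse inequality holds by (1).

Now let $c_+>c^*$. Take $\kappa_1>\kappa_0$, put $u_1=(c_-/\kappa_1)^{1/(d-1)}$, and take $u_2\in(u_1,1)$. Let $G$ equal $\kappa_1u^d$ on $[u_1,u_2]$ and follow the chords of this curve on $[0,u_1]$ and $[u_2,1]$. Then $G$ is convex and its first slope is $c_-$. Its last slope is $\sum_{i<d}\kappa_1u_2^i$, which is below $c_+$ when $\kappa_1-\kappa_0$ and $u_2-u_1$ are small.

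The profile with speed quantile function $G'$ lies in $\mathcal H$ and has headroom $\kappa_1$. Raising the last slope to $c_+$ keeps the headroom and makes $G(1)>\kappa_1$. ∎

Thus $c^*$ is the top speed beyond which the stability region can be smaller than the maximal one. The accuracy of estimation changes at the same point.

**Proposition 5.** *Fix $d,c_-,c_+,\kappa_0$ as above, and let $n\to\infty$ with $N\ge n^3$.*

*i) If $c_+\le c^*$, then $\mathcal R_n=(\ln n)^{-\log_d\rho+o(1)}$.*

*ii) If $c_+>c^*$, there is a constant $C$ such that, for all large $n$,*
$$\frac1{C(\ln\ln n)^2}\le\mathcal R_n\le\frac C{(\ln\ln n)^2}.$$

*Proof.* The proof is in Appendix C. ∎

**Remark 4.** The probes see about $L=\log_d\ln n$ queue levels, and each level reveals one moment of $H$. In case i) the headroom is the integral of an analytic function, so $L$ moments give an error exponentially small in $L$. In case ii) it depends on where the slow group ends. Our estimator then smooths the speed distribution on the scale $1/L$, at a cost proportional to the variance of the smoothing kernel.

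## IV. Numerical Results

The values in this section come from the formulas above, with $d=2$ and $\mu=1$.

Table I lists the headrooms of the twins of Proposition 4. In each row the two systems have the same total capacity. In both, the queue length of a random server has the distribution of an M/M/1 queue with load $q$.

**Table I. Headrooms of two systems with equilibrium $S_k=q^k$**

| $q$ | $\kappa(H^{(1)})$ | $\kappa(H^{(2)})$ |
|---|---|---|
| 0.5 | 2 | 2.079 |
| 0.2 | 5 | 6.035 |
| 0.1 | 10 | 14.07 |
| 0.01 | 100 | 234.9 |

Next we apply Proposition 5 to the capacity ranges used in the experiments of [1]. Let $\lambda_0=\lambda\kappa_0$ be the known lower bound on the threshold. Case i) holds exactly when $C_{\max}-C_{\min}\le\lambda_0$.

For capacities in $[2/3,4/3]$ this is always true. Here $\rho=3+2\sqrt2$, so the exponent of $\ln n$ is about $-2.54$. For capacities in $[1/3,5/3]$, the error has order $(\ln\ln n)^{-2}$ whenever $\lambda_0<4/3$.

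## V. Conclusion

Recovering server speeds from the mean field equilibrium of SQ($d$) is a Stieltjes moment problem. The equilibrium determines the stability threshold when very slow servers are sufficiently rare. Otherwise it may leave the threshold undetermined by an arbitrarily large factor.

For speeds in a known compact interval and a known stability margin, the threshold can be estimated from anonymous probes, but only slowly. The cause is the doubly exponential tail that makes the scheme attractive, since it leaves very few queue levels to observe. Our lower bounds assume $N\ge n^3$ and do not cover an observer who follows individual servers over time.

## Appendix

### A. Proofs of Lemma 1 and Proposition 1

**Proof of Lemma 1.** Let $X$ be the SQ($d$) system, and let $r_i(y)\le d$ be its arrival rate at server $i$ in state $y$. Let $Y$ consist of independent birth and death chains, where chain $i$ has birth rates $b_k$ and death rate $c_i$.

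Suppose $y_i=k$. If the competitors of server $i$ were sampled from all servers with replacement, $r_i(y)$ would be the polynomial defining $b_k$, evaluated at the empirical tails of $y$. Sampling distinct servers changes this by at most $d^3/N$.

For stationary $Y$, given $Y_i=k$, the empirical tail at any level $l$ has mean within $\eta+1/N$ of $S_l$ and variance at most $1/(4N)$. The polynomial is Lipschitz on $[0,1]^2$, so
$$\mathbb E|r_i(Y)-b_{Y_i}|\le C(d)(\eta+N^{-1/2}).\tag{6}$$

We couple $X$ and $Y$ by modifying the coupling of [15]. They use the same departure clocks and the same ordered samples, and ties go to the earliest sampled server. An arrival routed to server $i$ in $Y$ is discarded from $Y$ with probability $(1-b_{Y_i}/r_i(Y))_+$. Extra arrivals to that server in $Y$ occur at rate $(b_{Y_i}-r_i(Y))_+$. Both marginals have the required dynamics and are positive recurrent. The pair therefore has a stationary law, under which we now work.

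Let $V=\sum_i|X_i-Y_i|$. An arrival accepted by both systems does not increase $V$. This is clear if they choose the same server. If $X$ chooses $i$ and $Y$ chooses $j\ne i$, then $X_i\le X_j$ and $Y_j\le Y_i$, and the tie rule makes one inequality strict. Hence $X_i<Y_i$ or $Y_j<X_j$, so one of the two increments reduces $V$.

Put $e_{i,k}=\mathbb P(X_i\ne Y_i,\ X_i\wedge Y_i\le k)$. A departure at server $i$ reduces $V$ when exactly one of $X_i,Y_i$ is zero, and otherwise leaves it unchanged. Each discarded or extra arrival adds at most one to $V$. The mean drift of $V$ is zero, by stationarity applied to $V\wedge m$ and bounded convergence as $m\to\infty$. With (6), this gives
$$\frac1N\sum_ic_ie_{i,0}\le C(d)(\eta+N^{-1/2}).\tag{7}$$

For $k\ge1$, consider the set $\{X_i\ne Y_i,\ X_i\wedge Y_i\le k-1\}$. The probability flux into it is at least $c_i(e_{i,k}-e_{i,k-1})$. The flux out is at most $(2d+c_i)e_{i,k-1}$. Hence $e_{i,k}\le(2+2d\nu_i)e_{i,k-1}$.

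The empirical tails of $X$ and $Y$ at level $k$ therefore have mean absolute difference at most
$$\frac1N\sum_ie_{i,k-1}\le H_N(\nu>\beta)+\beta(2+2d\beta)^{k-1}\frac1N\sum_ic_ie_{i,0}.$$
The empirical tail of $Y$ is within $\eta+N^{-1/2}$ of $S_k$ in mean. Together with (7), this proves the lemma. ∎

**Proof of Proposition 1.** *Necessity.* Let $S$ be an equilibrium. Let $\phi$ attain $G(u)<\infty$, where $u>0$, and put $x_k=\int\phi\pi_k\,dH\le p_k$. The number $b_k$ is the average of the increasing function $dt^{d-1}$ over $[S_{k+1},S_k]$. Hence
$$G(u)>\int\phi c\,P_1\,dH=\sum_kb_kx_k\ge\sum_k\big[(S_{k+1}+x_k)^d-S_{k+1}^d\big]\ge u^d.$$
The last inequality holds because the intervals $(S_{k+1},S_{k+1}+x_k)$ are disjoint and have total length $u$.

*Existence.* Let $H$ be stable and fix an integer $B$. Given $1\ge S_1\ge\dots\ge S_B\ge0$, form the laws $\pi_k(\nu)\propto a_k\nu^k$ on $\{0,\dots,B\}$ and take the tails of their $H$-mixture. This is a continuous self-map of a compact convex set, so it has a fixed point $S^B$. As in (3), for $k<B$,
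$$G(S^B_{k+1})\le(S^B_k)^d-(S^B_B)^d\le(S_k^B)^d.$$
Thus $S_k^B\le s_k$, where $s_0=1$ and $s_{k+1}=\max\{u:G(u)\le s_k^d\}$. By stability the $s_k$ decrease. Their limit $s$ satisfies $G(s)\le s^d$, so $s=0$.

Choose a subsequence along which every $S^B_k$ converges. Since $b_k^B\le ds_k^{d-1}\to0$, dominated convergence shows that the limit satisfies (2). If $a_k>0$, then $p_k>0$, and so $a_{k+1}>0$. The limit is therefore strictly decreasing.

*Convergence.* If $H_N\to H$ and $S$ is an equilibrium of $H$, Scheffé's lemma gives $\eta\to0$. Apply Lemma 1, letting first $N\to\infty$ and then $\beta\to\infty$.

*Uniqueness.* Take $c_i=F^{-1}(i/N)$ for $i<N$ and $c_N=c_{N-1}+N$. Any $m<N$ of these servers have total speed at least $NG(m/N)>N(m/N)^d$, and all of them have total speed above $N$. These systems are positive recurrent, and $H_N\to H$. Their empirical tails converge to every equilibrium of $H$, so there is only one. ∎

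### B. Proof of Proposition 3.iii)

If $\phi$ attains $G(u)$, Hölder's inequality gives
$$u^d\le G(u)\Big(\int\phi\,\nu^{1/(d-1)}dH\Big)^{d-1}.$$
Since $\int\nu\,dH<\infty$, it follows that $G(u)/u^d\to\infty$ as $u\to0$. The infimum in (1) is therefore attained, and stability gives $\kappa(H)>1$. Let $\phi_0$ select the slowest servers at a minimizing $u$. Choose $x_1>x_0$ so that $\phi_0=1$ on $[x_1,\infty)$.

By (3), $S_k\le\kappa(H)^{-k/d}$. Hence $a_k\le d^k\kappa(H)^{-k(k-1)/(2d)}$, and $\ln A(\nu)=O(\ln^2\nu)$ as $\nu\to\infty$.

We now follow Krein's argument, keeping track of one negative moment. For real $y$, put
$$g(y)=e^{-\sqrt{|y|}}\,\frac{f(x_1+y^2)}{A(x_1+y^2)}.$$
This function is even, $0<g\le1$, and $\int\ln g(y)\,(1+y^2)^{-1}dy>-\infty$. Consider the outer function
$$\Phi(z)=\exp\Big(\frac1{\pi i}\int_{\mathbb R}\frac{1+yz}{y-z}\,\frac{\ln g(y)}{1+y^2}\,dy\Big),\qquad\operatorname{Im}z>0.$$
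Its boundary modulus is $g$ almost everywhere. Since $g$ is even, $\Phi(-\bar z)=\overline{\Phi(z)}$, and $\Phi$ is positive on the imaginary axis.

Each function $z^k\Phi(z)$, $k\ge0$, lies in the Smirnov class and has integrable boundary values. It therefore belongs to the Hardy space $H^1$ of the upper half-plane. Functions in that space have integral zero over $\mathbb R$ and satisfy Cauchy's formula [18, Ch. II].

Define the signed measure $\xi(d\nu)=\operatorname{Im}\Phi(\sqrt{\nu-x_1})\,d\nu$ on $[x_1,\infty)$. For every integer $k\ge-1$,
$$\int\nu^k\,d\xi=\operatorname{Im}\int_{\mathbb R}(x_1+y^2)^k\,y\,\Phi(y)\,dy.$$
This vanishes for $k\ge0$. For $k=-1$, Cauchy's formula applied to $z\Phi(z)/(z+i\sqrt{x_1})$ gives
$$\int\nu^{-1}d\xi=\pi\Phi(i\sqrt{x_1})>0.$$

By construction $A|\xi|\le H$. Proposition 2 shows that $H'=H-\frac12A\xi$ is a twin of $H$. Integrating the series for $A$ term by term gives
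$$\int\phi_0\,dH'=\int\phi_0\,dH,\qquad\int\phi_0c\,dH'=\int\phi_0c\,dH-\frac12\int\nu^{-1}d\xi.$$
Thus $\kappa(H')<\kappa(H)$. Finally, $H'$ is stable by Proposition 1, and $H'\le2H$ gives $\int\nu\,dH'<\infty$. The first paragraph, applied to $H'$, yields $\kappa(H')>1$. ∎

### C. Proof of Proposition 5

Put $\alpha=1/c_+$, $\beta=1/c_-$, $L=\log_d\ln n$ and $\ell=\lceil3\log_dL\rceil$. The letter $C$ denotes constants that depend only on $d,c_\pm,\kappa_0$ and may change from line to line. We take $n$ large throughout.

**1) Preliminary estimates.** For $H\in\mathcal H$, (3) gives $\alpha S_k^d\le S_{k+1}\le\beta S_k^d$ and $S_{k+1}\le\kappa_0^{-1/d}S_k$. The last bound brings $\beta^{1/(d-1)}S_k$ below $1/2$ within $C$ steps. Therefore
$$e^{-Cd^k}\le S_k\le Ce^{-d^k/C},\qquad a_{k+1}\le d^{k+1}S_k.\tag{8}$$

The convex conjugates of $G$ and of $\kappa u^d$ on $[0,1]$ are
$$\Psi_H(t)=\int(t-c)_+\,dH,\qquad\Gamma_\kappa(t)=\max_{0\le u\le1}(tu-\kappa u^d).$$
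By duality, $\kappa(H)\ge\kappa$ if and only if $\Psi_H\le\Gamma_\kappa$ on $\mathbb R$. For speeds in $[c_-,c_+]$ and $0<\kappa\le c_+$, it suffices to check this on $I=[c_-,dc_+]$. Indeed, $\Psi_H$ vanishes to the left of $I$, and both functions have slope one to the right of it.

For $t\in I$, the maximizer $u=\min\{1,(t/(d\kappa))^{1/(d-1)}\}$ is at least $1/C$. Hence
$$(\kappa-\kappa')/C\le\Gamma_{\kappa'}(t)-\Gamma_\kappa(t)\le\kappa-\kappa'\qquad(0<\kappa'\le\kappa\le c_+,\ t\in I).\tag{9}$$
It follows that
$$\Psi_H\le\Gamma_\kappa+\epsilon\ \text{ on }I\quad\Longrightarrow\quad\kappa(H)\ge\kappa-C\epsilon.\tag{10}$$
In particular, on profiles supported in $[\alpha,\beta]$, the headroom is Lipschitz for the uniform distance between distribution functions.

We use two theorems of Bernstein; see [19].

(a) A polynomial of degree $j\ge1$ bounded by $1$ on a fixed interval is bounded by $C^j$ on a fixed compact subset of $\mathbb C$. Consequently, the absolute values of its coefficients sum to at most $C^j$.

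(b) Suppose a function is analytic and bounded by $M$ inside the Bernstein ellipse of parameter $\rho_1>1$ around an interval. Then its Chebyshev series, truncated at degree $J$, has error at most $2M\rho_1^{-J}/(\rho_1-1)$ on the interval.

The Bernstein ellipse around $[\alpha,\beta]$ that passes through $0$ has parameter $\rho$.

**2) Estimating moments.** Let $J=\lfloor L\rfloor-2\ell$. Let $S$ be the equilibrium of $H_N$, and let $\tilde S_k$ be the fraction of probes reporting at least $k$ jobs. Given the path of the system, the probes are independent. Lemma 1 with $\eta=0$ gives
$$\mathbb E|\tilde S_k-S_k|\le n^{-1/2}+C^kN^{-1/2}.$$
By Markov's inequality, the event
$$\mathcal E=\{|\tilde S_k-S_k|\le n^{-1/4}\text{ for all }k\le J+\ell\}$$
has probability at least $1-n^{-1/5}$.

For $j\le J$, the definition of $\pi_k$ gives
$$\int\nu^j\,dH_N=\sum_{l<\ell}\frac{p_{l+j}}{b_l\cdots b_{l+j-1}}+\int\nu^jP_\ell\,dH_N.\tag{11}$$
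We estimate this moment by the sum in (11), with $\tilde S$ in place of $S$.

By (8), the omitted integral is at most $C^Le^{-L^3/C}$. For $k\le J+\ell$ we have $d^k\le L^{-3}\ln n$, so $b_k\ge n^{-C/L^3}$. Each denominator has at most $L$ factors. On $\mathcal E$, the substitution therefore changes the sum by at most $n^{-1/4+o(1)}$.

Thus on $\mathcal E$ all moments up to order $J$ are estimated within $e^{-L^2}$. By (a), the integral of every polynomial of degree at most $J$ bounded by $C$ on $[\alpha,\beta]$ is estimated within $e^{-L^2/2}$. Our final estimators take values in $[c_-,c_+]$, so the complement of $\mathcal E$ contributes at most $Cn^{-1/5}$ to their mean error.

**3) Upper bound in case i).** By Lemma 2, $\kappa(H_N)=\int\nu^{-1}dH_N$. Replace $1/\nu$ by its Chebyshev truncation of degree $J$, apply step 2, and project the result onto $[c_-,c_+]$. Statement (b) applies for every $\rho_1\in(1,\rho)$, and $J\sim L$. The error is therefore at most
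$$\rho^{-L(1+o(1))}=(\ln n)^{-\log_d\rho+o(1)}.$$

**4) Upper bound in case ii).** Let $D=dc_+$ and $m=\lfloor\epsilon J\rfloor$, where $\epsilon>0$ is a small constant. Let $w$ be the Jackson-type probability density on $[-D,D]$ proportional to $(T_{2m+1}(z/D)/z)^4$, where $T_j$ is the Chebyshev polynomial. On $[-D,D]$ it is an even polynomial of degree $8m$.

We have $|T_{2m+1}(x)|\le\min\{1,(2m+1)|x|\}$ on $[-1,1]$, and $|T_{2m+1}(x)|\ge m|x|$ for $|x|\le1/(2m+1)$. Hence $w$ has variance at most $C/m^2$.

Put $\bar\Psi=\Psi_{H_N}*w$. Jensen's inequality gives $\Psi_{H_N}\le\bar\Psi$, and duality gives $\bar\Psi\le\Gamma_{\kappa(H_N)}*w$. The derivative of $\Gamma_{\kappa(H_N)}$ lies in $[0,1]$ and is $C$-Lipschitz on $[c_-/2,\infty)$. Its first order Taylor remainder at any $t\in I$ is thus at most $Cz^2$ for every increment $z$. Since $w$ has mean zero, there is a constant $C'$ such that
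$$\Psi_{H_N}\le\bar\Psi\le\Gamma_{\kappa(H_N)}+C'L^{-2}\quad\text{on }I.\tag{12}$$

For $t\in I$ we can write $\bar\Psi(t)=\int g_t(c)\,dH_N$, where
$$g_t(c)=\int_{-D}^{t-c}(t-c-z)\,w(z)\,dz.$$
On $[c_-,c_+]$ this is a polynomial in $c$ of degree $8m+2$, bounded by $2D$.

Fix $\rho_1\in(1,\rho)$. By (a), $g_t(1/\nu)$ is bounded by $C^m$ inside the ellipse of parameter $\rho_1$. By (b), it is within $C^m\rho_1^{-J}$ of a polynomial of degree $J$ in $\nu$. For small $\epsilon$ this error is exponentially small in $L$. Step 2 therefore provides an estimate $\hat\Psi$, continuous in $t$, with $\sup_I|\hat\Psi-\bar\Psi|\le C'L^{-2}$ on $\mathcal E$.

Let $\hat\kappa$ be the largest $\kappa\in[c_-,c_+]$ for which $\hat\Psi\le\Gamma_\kappa+2C'L^{-2}$ on $I$, or $c_-$ if there is none. On $\mathcal E$, the right inequality of (12) gives $\hat\kappa\ge\kappa(H_N)$. The left inequality gives $\Psi_{H_N}\le\Gamma_{\hat\kappa}+3C'L^{-2}$ on $I$. By (10), $\hat\kappa\le\kappa(H_N)+CL^{-2}$. This proves the upper bound.

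**5) Two systems that the probes cannot distinguish.** Fix a profile $H\in\mathcal H$ with $\kappa(H)>\kappa_0$ that dominates a positive multiple of Lebesgue measure on an interval $[\nu_0-r,\nu_0+r]$. Let $S$, $A$ and $\pi_k$ refer to its equilibrium.

Let $K$ be the smallest odd integer with $K\ge L+\ell+2$. On that interval, write $\nu=\nu_0+r\cos\theta$ with $0\le\theta\le\pi$, and put
$$\xi(d\nu)=\pm\epsilon\sin(K\theta)\,d\nu.$$
By orthogonality of the Chebyshev polynomials of the second kind, $\int\nu^kd\xi=0$ for $0\le k\le K-2$. For a small fixed $\epsilon>0$, the measure $H+A\xi$ is positive. Let $H'$ be its normalization.

Since $d^{K-2}\ge L^3\ln n$, (8) gives $\sum_{k\ge K-1}a_k\beta^k\le n^{-10}$. Moreover,
$$\int\pi_k\,d(H+A\xi)=p_k+a_k\int\nu^kd\xi.$$
The normalizing constant is therefore $1+O(n^{-10})$, and $\sup_k|\int P_k\,dH'-S_k|\le n^{-9}$.

Use quantiles to choose $N$-server profiles $H_N$ and $H'_N$ whose distribution functions are within $1/N$ of those of $H$ and $H'$. By step 1, both belong to $\mathcal H$ if $\epsilon$ is small and $n$ is large. Since $P_k$ is monotone, Lemma 1 applies to both systems with the same $S$ and with $\eta\le n^{-9}+1/N$.

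In either system, the empirical queue length distribution $\hat p$ thus satisfies
$$\mathbb E\|\hat p-p\|_1\le2\sum_{k=1}^K\mathbb E|\hat S_k-S_k|+2S_K\le n^{-3/2+o(1)}.$$
Given the path, the probes are independent draws from the empirical distributions at the probe times. Their joint law is therefore within $n^{-1/2+o(1)}$ of $p^{\otimes n}$ in total variation, for both systems. Le Cam's two-point bound gives
$$\mathcal R_n\ge\tfrac13\,|\kappa(H')-\kappa(H)|-C/N.\tag{13}$$

**6) Lower bound in case i).** Let $H$ be a mixture of the point mass at $\alpha$ and the uniform law on $[\alpha,\beta]$. The point mass has headroom $c_+>\kappa_0$, so $\kappa(H)>\kappa_0$ if the uniform part has small weight. Apply step 5 with the interval $[\alpha,\beta]$.

By Lemma 2 and the series for $A$,
$$\kappa(H')-\kappa(H)=\int\nu^{-1}d\xi+O(n^{-9}).$$
Here $\nu_0/r=(\rho+\rho^{-1})/2$, so
$$\frac{r\sin\theta}{\nu_0+r\cos\theta}=2\sum_{j\ge1}(-1)^{j-1}\rho^{-j}\sin j\theta.$$
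Hence $|\int\nu^{-1}d\xi|=\pi\epsilon\rho^{-K}$. Since $K\sim L$, (13) completes the proof of i).

**7) Lower bound in case ii).** Take the last profile $H$ in the statement of Lemma 2, and put $\kappa_1=\kappa(H)$. On $(u_1,u_2)$ its speed quantile function is $d\kappa_1u^{d-1}$. Thus $H$ has a smooth positive density on the corresponding interval of values of $\nu$. Choose $[\nu_0-r,\nu_0+r]$ inside that interval, and put $t=1/\nu_0\in I$.

The two conjugates at $t$ are attained at the same point of $(u_1,u_2)$, so $\Psi_H(t)=\Gamma_{\kappa_1}(t)$. Furthermore,
$$\Psi_{H'}(t)-\Psi_H(t)=\pm\epsilon r\int_0^{\pi/2}h(\theta)\sin K\theta\,d\theta+O(n^{-9}),\qquad h(\theta)=\Big(\frac1{\nu_0}-\frac1\nu\Big)A(\nu)\sin\theta.$$
The function $h$ is smooth, does not depend on $n$, and vanishes at $0$ and $\pi/2$. Also $h'(\pi/2)=-rA(\nu_0)/\nu_0^2\ne0$. Three integrations by parts give
$$\int_0^{\pi/2}h(\theta)\sin K\theta\,d\theta=\frac{h'(\pi/2)\sin(K\pi/2)}{K^2}+O(K^{-3}).$$
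As $K$ is odd, we can choose the sign of $\xi$ so that
$$\Gamma_{\kappa(H')}(t)\ge\Psi_{H'}(t)\ge\Gamma_{\kappa_1}(t)+\frac1{CK^2}.$$
By (9), $\kappa_1-\kappa(H')\ge1/(CK^2)$. Since $K\sim L$, (13) completes the proof of ii). ∎

## References

[1] A. Mukhopadhyay and R. R. Mazumdar, "Analysis of randomized join-the-shortest-queue (JSQ) schemes in large heterogeneous processor sharing systems," *IEEE Trans. Control Netw. Syst.*, vol. 3, 2016; arXiv:1311.5806.

[2] N. D. Vvedenskaya, R. L. Dobrushin, and F. I. Karpelevich, "Queueing system with selection of the shortest of two queues: an asymptotic approach," *Probl. Inf. Transm.*, vol. 32, 1996.

[3] M. Mitzenmacher, "The power of two choices in randomized load balancing," *IEEE Trans. Parallel Distrib. Syst.*, vol. 12, 2001.

[4] S. Foss and N. Chernova, "On the stability of a partially accessible multi-station queue with state-dependent routing," *Queueing Syst.*, vol. 29, 1998.

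[5] M. Bramson, "Stability of join the shortest queue networks," *Ann. Appl. Probab.*, vol. 21, 2011.

[6] D. Hurtado-Lange and S. T. Maguluri, "Throughput and delay optimality of power-of-d choices in inhomogeneous load balancing systems," arXiv:2004.00538.

[7] L. Ying, "Second-order steady-state approximation of heterogeneous mean-field models," arXiv:2611.24123.

[8] B. Büke, A. Mukhopadhyay, and Ö. Tekin, "Load balancing with individually heterogeneous servers," arXiv:2607.13748.

[9] I. Lambadaris, A. Sid-Ali, W. Sun, and Y. Q. Zhao, "Statistical inference for mean-field queueing systems," arXiv:2411.12936.

[10] B. G. Lindsay, "Moment matrices: applications in mixtures," *Ann. Statist.*, vol. 17, 1989.

[11] F. Roueff and T. Rydén, "Nonparametric estimation of mixing densities for discrete distributions," *Ann. Statist.*, vol. 33, 2005.

[12] F. Han, Z. Miao, and Y. Shen, "Nonparametric mixture MLEs under Gaussian-smoothed optimal transport distance," arXiv:2112.02421.

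[13] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, vol. 113, 1999.

[14] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Ann. Statist.*, vol. 39, 2011.

[15] M. J. Luczak and C. McDiarmid, "On the maximum queue length in the supermarket model," *Ann. Probab.*, vol. 34, 2006.

[16] G. D. Lin, "Recent developments on the moment problem," *J. Stat. Distrib. Appl.*, vol. 4, 2017.

[17] J. S. Christiansen, "The moment problem associated with the Stieltjes–Wigert polynomials," *J. Math. Anal. Appl.*, vol. 277, 2003.

[18] J. B. Garnett, *Bounded Analytic Functions*. Academic Press, 1981.

[19] L. N. Trefethen, *Approximation Theory and Approximation Practice*. SIAM, 2013.
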